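# Attainable minimax risks and marginal prices for i.i.d. data on a location parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a vendor sells independent observations of a real location parameter, all with the same known noise distribution of finite variance, and that $n$ of them are valued at the reciprocal of the minimax risk $R_n$. It is known that $nR_n$ is nonincreasing. We determine exactly which positive vectors $(R_1,\ldots,R_M)$ occur; in particular, every strictly decreasing positive choice of $nR_n$, $n\le M$, does. When the noise has finite standardized Fisher information $J$, we prove the lower bound $R_{n+1}\ge(90J)^{-12/n}R_n$, and show that the marginal value of an observation converges to the Fisher information. Over all noise with standardized Fisher information at most $J$, the largest ratio of marginal to average value for $N$ observations has exact order $\min\{N,1+\log J\}$.**

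## I. Introduction

A buyer of data must repeatedly decide whether one more observation is worth its price. The usual guide is that mean square error falls in inverse proportion to the sample size, so that all observations add about the same amount of precision. This guide comes from asymptotic theory, whereas purchases involve finite samples. In this note, we ask how far from the truth it can be.

Our setting is the pricing model of Madiman, Barron, Kagan and Yu [1], in which a bundle of data is worth the reciprocal of its minimax risk for estimating a location parameter. They proved a family of inequalities between the values of bundles. From these they deduced that sources can be priced so that no bundle sells below its value, while the whole collection sells at exactly its value. For identically distributed observations, their inequalities say that the average value of an observation cannot decrease with the sample size.

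Two questions arise. The first is whether these inequalities can be improved, for instance by showing that marginal values also increase. The second comes from an objection recorded in [1], that a price ought to reflect marginal utility. To weigh this objection, one needs to know how much the marginal value of an observation can exceed the average value.

We answer both questions for identically distributed real observations. Over a finite range of sample sizes, the known monotonicity and its equality condition are the only restrictions on positive risks, so a single observation can multiply the value of a sample by an arbitrarily large factor. However, the ratio of marginal to average value grows at most logarithmically in the standardized Fisher information of the noise, and this order is attained.

The results are stated in Section II, and Section III collects the facts we need about the Pitman estimator. The four theorems are proved in Sections IV–VII. Section VIII treats consequences and related work.

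## II. Main Results

We use the following case of the model of [1].

1) There are $N\ge2$ sources, indexed by $[N]=\{1,\ldots,N\}$. Source $i$ supplies one observation $\theta+X_i$, where $\theta\in\mathbb R$ is unknown.
2) The $X_i$ are independent, with a known common distribution $F$ on $\mathbb R$ of variance $\sigma^2<\infty$.
3) A bundle of $n$ observations has value $v_n=1/R_n$, where
$$R_n=R_n(F)=\inf_{\tilde\theta}\sup_\theta E\big[(\tilde\theta(\theta+X_1,\ldots,\theta+X_n)-\theta)^2\big].$$
4) A price allocation $(P_1,\ldots,P_N)$ is *admissible* if $\sum_{i\in[N]}P_i=v_N$ and $\sum_{i\in\mathbf s}P_i\ge v_{|\mathbf s|}$ for every nonempty $\mathbf s\subset[N]$.

Write $r_n=nR_n$. The main inequality of [1] is $v_N\ge\sum_{\mathbf s}\beta(\mathbf s)v_{|\mathbf s|}$, for all weights $\beta\ge0$ with $\sum_{\mathbf s\ni i}\beta(\mathbf s)=1$ for each $i$. The leave-one-out subsets give
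$$r_1\ge r_2\ge r_3\ge\cdots.\tag{1}$$
Conversely, (1) implies the whole family, since $\sum_{\mathbf s}\beta(\mathbf s)|\mathbf s|=N$. Our first result describes the attainable risks exactly.

**Theorem 1:** [Attainable Risks] Let $M\ge3$ and $a_1,\ldots,a_M>0$. There is a distribution $F$ of finite variance with $nR_n(F)=a_n$ for all $n\le M$ if and only if either $a_1=\cdots=a_M$ or
$$a_1\ge a_2>a_3>\cdots>a_M.\tag{2}$$
In case (2), $F$ can be chosen to have a compactly supported $C^\infty$ density with finite Fisher information.

For example, the risk can be within one percent of $1/n$ for all $n\le100$, and below $10^{-100}$ at $n=101$. Also $(v_1,v_2,v_3)=(1,4,6.3)$ occurs, so the successive marginal values, here $1,3,2.3$, need not be monotone.

The next result limits such behavior. Call $F$ *regular* if it has finite variance and an absolutely continuous density $f$ with Fisher information $I=\int(f')^2/f<\infty$. Its standardized Fisher information is $J(F)=\sigma^2I\ge1$.

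**Theorem 2:** [Reverse Monotonicity] For every regular $F$ and every $n\ge1$,
$$R_{n+1}\ \ge\ \big(90\,J(F)\big)^{-12/n}\,R_n.$$

Thus observation $n+1$ can halve the risk only if $J(F)\ge2^{n/12}/90$.

To interpret this for pricing, define the *markup*
$$\kappa_N(F)=\frac{v_N-v_{N-1}}{v_N/N}=N\Big(1-\frac{R_N}{R_{N-1}}\Big).$$
This is the ratio of marginal to average value. By (1), it lies between $1$ and $N$.

**Theorem 3:** [Largest Markup] For regular $F$, the highest price of a source in any admissible allocation is $\kappa_N(F)$ times the equal share $v_N/N$. For all $N\ge2$ and $J\ge1$,
$$\max\Big\{1,\frac{\min\{N,\log J\}}{36}\Big\}\ \le\ \sup_F\kappa_N(F)\ \le\ \min\{N,\,24\log(90J)\},$$
where the supremum is over regular $F$ with $J(F)\le J$.

The distributions giving the lower bound depend on $N$. For a fixed regular distribution, the two notions of value agree in the limit.

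**Theorem 4:** [Limiting Marginal Value] If $F$ is regular, then $v_{n+1}-v_n\to I$ as $n\to\infty$, and $\kappa_N(F)\to1$ as $N\to\infty$.

These results have limitations. They concern identically distributed sources only. The distributions constructed for Theorem 1 are artificial, and serve to show what cannot be proved in general. The constants in Theorems 2 and 3 have not been optimized.

## III. Preliminaries on the Pitman estimator

All expectations are taken at $\theta=0$. Let $\mathcal G_n=\sigma(X_2-X_1,\ldots,X_n-X_1)$. The Pitman estimator is
$$t_n=X_1-E(X_1\mid\mathcal G_n),$$
where $X_1$ may be replaced by any $X_i$, $i\le n$, or by the sample mean. It has the least risk among equivariant estimators and is minimax [3], so that
$$R_n=Et_n^2=E\operatorname{var}(X_1\mid\mathcal G_n).\tag{3}$$
Since the $\sigma$-algebras increase,
$$R_n-R_{n+1}=E(t_n-t_{n+1})^2.\tag{4}$$
If $F$ is symmetric about $0$, the map $(X_1,X_2)\mapsto(-X_2,-X_1)$ shows that $E(X_1+X_2\mid\mathcal G_2)=0$. In that case $r_1=r_2$.

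**Lemma 1:** Let the noise be a finite sum of independent components of finite variance. Suppose that, for two independent copies, the difference of the sums determines the difference of each component. Then $R_n$ is the sum of the risks $R_n$ of the components.

*Proof:* By hypothesis, $\mathcal G_n$ is generated by the corresponding $\sigma$-algebras of the components. The component samples are independent, so the conditional variances in (3) add. ∎

The equality condition for (1) is given in [2, Theorem 4]. We include a proof that covers singular distributions.

**Lemma 2:** If $r_n=r_{n+1}>0$ for some $n\ge2$, then $F$ is Gaussian.

*Proof:* Let $w_j$ be the total variance of the terms of order $j$ in the Hoeffding decomposition [4] of $t_n$. Let $\bar t$ be the average of the $n+1$ leave-one-out copies of $t_n$. It is equivariant, so
$$r_{n+1}\le(n+1)E\bar t^{\,2}=\sum_{j=1}^n(n+1-j)w_j\le r_n.$$
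Equality forces $w_j=0$ for $j\ge2$, and $\bar t=t_{n+1}$ almost surely. Hence there are variables $Y_i=\phi(X_i)$, with mean $0$ and variance $r_n$, such that $t_n$ and $t_{n+1}$ are the averages of the first $n$ and $n+1$ of them.

Put $Z_i=X_i-Y_i$. The sum $Z_1+\cdots+Z_{n+1}$ and each of its leave-one-out sums are $\mathcal G_{n+1}$-measurable. Therefore so are all the $Z_i$ and all the $Y_i-Y_j$. Moreover,
$$E(Y_1+\cdots+Y_{n+1}\mid\mathcal G_{n+1})=0.\tag{5}$$
The Kagan–Linnik–Rao theorem [5] states that three or more i.i.d. integrable variables are Gaussian if their sum has zero conditional mean given their differences. So $Y_1$ has characteristic function $\gamma(u)=e^{-r_nu^2/2}$.

For bounded measurable $g$, let $\chi(u)=E[g(Z_1)e^{iuY_1}]$. Testing (5) against $g(Z_1)e^{iu(Y_1-Y_2)}$ gives $\chi'\gamma=\chi\gamma'$. Thus $\chi=\chi(0)\gamma$, and $Z_1$ is independent of $Y_1$.

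Given $Z_1$, the vector $(X_i-X_1)_{2\le i\le n+1}$ therefore has an everywhere positive density. Since $Z_1$ is almost surely a function of this vector, it must be constant. ∎

Now let $F$ be regular, so that $f$ is bounded and continuous. The conditional density of $X_1$ given $\mathcal G_n$ is
$$\mu(u)\propto\prod_{i=1}^nf(u+X_i-X_1).$$
Let $V_n$ be its variance and $I(\mu)$ its Fisher information. Its score at $X_1$ is $\sum_i(f'/f)(X_i)$, so $EI(\mu)=nI$. The Cramér–Rao and Cauchy–Schwarz inequalities give
$$V_n\,I(\mu)\ge1,\qquad\sup\mu\le\tfrac12\int|\mu'|\le\tfrac12\sqrt{I(\mu)}.\tag{6}$$
By Jensen's inequality and (1),
$$1/I\le r_n\le\sigma^2.\tag{7}$$
Finally, $r_n\to1/I$ for every regular $F$; see [6], [7], and the statement in [2, (17)].

## IV. Prescribing minimax risks

We first construct noise that looks Gaussian to a buyer of $k$ observations, but can be almost entirely removed by a buyer of $k+1$. Each observation carries, in its fine digits, a random list containing its own noise value.

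**Lemma 3:** For $k\ge1$ and $\epsilon>0$, there is a finitely supported distribution, symmetric if $k\ge2$, such that $|r_n-1|<\epsilon$ for $n\le k$ and $r_n<\epsilon$ for $n>k$.

*Proof:* For a large integer $m$, put
$$L=\lceil\log m\rceil,\qquad\Gamma=m^{-1}\mathbb Z\cap[-L,L],\qquad p=m^{-2/(2k+1)}.$$
Then $mp^k=m^{1/(2k+1)}$ and $mp^{k+1}=m^{-1/(2k+1)}$.

Draw $W\in\Gamma$ with probabilities proportional to $e^{-w^2/2}$. Form a set $B\subset\Gamma$ containing $W$ by including each other point independently with probability $p$. Draw an independent tag $T$, uniform on $\{1,\ldots,m\}$ if $k=1$, and on $\{\pm1,\ldots,\pm m\}$ if $k\ge2$. Call $\ell=(B,T)$ the label.

To the labels with positive tag, assign numbers $\alpha(\ell)\in(0,1/m)$ which, together with $1$, are linearly independent over $\mathbb Q$. Set $\alpha(-B,-T)=-\alpha(B,T)$. The noise is
$$X=W+\alpha(\ell).$$
It is symmetric for $k\ge2$, and $r_1=\operatorname{var}X\to1$ as $m\to\infty$. By (1), it suffices to prove that $R_{k+1}\to0$ and $\liminf R_k\ge1/k$.

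Consider $k+1$ observations. Except with probability at most $(k+1)^2/m$, the $|T_i|$ are distinct. Expand the differences $X_i-X_1$ in our rationally independent numbers. If $k=1$, the signs in $X_2-X_1$ identify both labels. If $k\ge2$, the one irrational basis element shared by $X_2-X_1$ and $X_3-X_1$, together with its sign, identifies $\ell_1$, and the other labels follow. In both cases we also recover every $W_i-W_1$.

Now list the $w\in\Gamma$ such that $w+W_i-W_1\in B_i$ for all $i$. The value $W_1$ is on this list, and any other value is on it with probability at most $p^{k+1}$. If the labels have been recovered and the list has one entry $w$, guess that $X_1=w+\alpha(\ell_1)$. Otherwise guess $0$. The guess is $\mathcal G_{k+1}$-measurable, so by (3),
$$R_{k+1}\le4(L+1)^2\Big[\frac{(k+1)^2}m+(2mL+1)p^{k+1}\Big]\to0.$$

Next consider $k$ observations. Let $\bar W$ be the average of the $W_i$, and let $d_i=W_i-\bar W$. The $\sigma$-algebra $\mathcal H$ generated by the $d_i$ and the labels contains $\mathcal G_k$, so
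$$R_k\ge E\operatorname{var}(X_1\mid\mathcal H)=E\operatorname{var}(\bar W\mid\mathcal H).$$
The probability of drawing a given set $B$ is the same for every value of $W$ in that set. Hence, given $\mathcal H$, the variable $\bar W$ has probabilities proportional to $e^{-ky^2/2}$ on
$$C=\{y:\ y+d_i\in B_i\text{ for all }i\le k\}.$$
Given the $W_i$, the set $C$ contains $\bar W$. It contains each other $y\in\bar W+m^{-1}\mathbb Z$ with $\max_i|y+d_i|\le L$ independently with probability $p^k$. For $j=0,1,2$, put
$$S_j=\frac1{mp^k}\sum_{y\in C}y^je^{-ky^2/2}.$$
Given the $W_i$, the variance of $S_j$ is $O(1/(mp^k))$, and its mean is within $O(1/(mp^k))$ of a Riemann sum of mesh $1/m$. The range of that sum covers $[-L/2,L/2]$ with probability tending to one. Therefore $S_j\to\int y^je^{-ky^2/2}dy$ in probability, and
$$\operatorname{var}(\bar W\mid\mathcal H)=S_2/S_0-(S_1/S_0)^2\to1/k$$
in probability. Fatou's lemma finishes the proof. ∎

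We now prove Theorem 1. Necessity follows from (1) and Lemma 2, and Gaussian noise gives the constant vectors.

Suppose that $\mathbf a=(a_1,\ldots,a_M)$ satisfies (2). Put $a_{M+1}=0$ and $K=\{k\le M:a_k>a_{k+1}\}$. Let $\mathbf e_k\in\mathbb R^M$ consist of $k$ ones followed by zeros. Then
$$\mathbf a=\sum_{k\in K}(a_k-a_{k+1})\mathbf e_k.$$
The span $H$ of these $\mathbf e_k$ is $\mathbb R^M$ if $a_1>a_2$, and the hyperplane $\{x_1=x_2\}$ otherwise.

Write $\mathbf r(F)=(r_1,\ldots,r_M)$, and let $F_k$, $k\in K$, be the distributions of Lemma 3. Each $\mathbf r(F_k)$ lies in $H$; in the second case this follows from symmetry. For small $\epsilon$, these vectors form a basis of $H$ in which $\mathbf a$ has positive coordinates.

Fix a symmetric distribution $G$ supported on $[-1,1]$, with a $C^\infty$ density and finite Fisher information. Then $\mathbf r(G)\in H$. For small $\tau\ge0$ we can write
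$$\mathbf a=\tau^2\mathbf r(G)+\sum_{k\in K}c_k(\tau)^2\,\mathbf r(F_k),\tag{8}$$
with each $c_k(\tau)$ positive and continuous in $\tau$. Take independent variables $\xi\sim G$ and $Y_k,Y_k'\sim F_k$, and set
$$X=\tau\xi+\sum_{k\in K}c_k(\tau)\,(Y_k\cos\omega_k+Y_k'\sin\omega_k).$$

It remains to choose the angles $\omega_k$ and $\tau$ so that Lemma 1 applies. For two copies of $X$, the differences of the discrete components form one of finitely many patterns. The contributions of two distinct patterns differ by
$$\sum_{k\in K}c_k(\tau)(z_k\cos\omega_k+z_k'\sin\omega_k),\tag{9}$$
where the $z_k,z_k'$ are not all zero. At $\tau=0$, each expression (9) is a nonzero real analytic function of the angles. Fix angles at which none vanishes. For small $\tau>0$, all of them exceed $4\tau$ in absolute value.

The difference of two copies of $\tau\xi$ is at most $2\tau$ in absolute value, so the pattern can be read from the difference of the sums. Lemma 1 and (8) now show that $X$ has risk vector $\mathbf a$. Its density is a finite mixture of translates of the density of $\tau\xi$, and so has the stated properties. This proves Theorem 1.

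## V. One more observation cannot help too much

Let $F$ be regular, and write $J=J(F)$. Let $\Delta$ be the difference of two conditionally independent draws from $\mu$. Its unconditional density $q_n$ satisfies
$$q_n(h)=E\int\mu(u)\mu(u+h)\,du,\qquad R_n=\tfrac12\int h^2q_n(h)\,dh.$$
We compare $q_n$ with the Hellinger affinity
$$\rho(h)=\int\sqrt{f(x)f(x+h)}\,dx.$$
The idea is that a new observation can rule out a shift $h$ only if $\rho(h)$ is appreciably less than one, and the earlier observations will usually have ruled out such shifts already.

**Lemma 4:** For all $n\ge1$ and $h\in\mathbb R$,
$$q_{n+1}(h)\ge\rho(h)^2q_n(h),\tag{10}$$
$$q_n(h)\le\tfrac12\sqrt{nI}\,\rho(h)^{n/2},\tag{11}$$
$$\rho(h)^2\le\big(1+h^2/(4\sigma^2)\big)^{-1}.\tag{12}$$

*Proof:* For $x\in\mathbb R^n$, let $f_n(x)=\prod_if(x_i)$ and $m_n(x)=\int f_n(x+u\mathbf1)\,du$. With the convention $0/0=0$,
$$q_n(h)=\int_{\mathbb R^n}\frac{f_n(x)f_n(x+h\mathbf1)}{m_n(x)}\,dx.$$
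Since $\int m_{n+1}(x,y)\,dy=m_n(x)$, the Cauchy–Schwarz inequality gives, whenever $f_n(x)>0$,
$$\int\frac{f(y)f(y+h)}{m_{n+1}(x,y)}\,dy\ge\frac{\rho(h)^2}{m_n(x)}.$$
Multiplying by $f_n(x)f_n(x+h\mathbf1)$ and integrating proves (10).

Next let $A=\int\sqrt{\mu(u)\mu(u+h)}\,du$. Then $0\le A\le1$ and $EA=\rho(h)^n$. By (6),
$$q_n(h)\le E[A\sup\mu]\le\tfrac12\sqrt{EI(\mu)\,EA^2}\le\tfrac12\sqrt{nI\rho(h)^n},$$
which is (11).

Inequality (12) is a case of a known bound [8], and has a short proof. Assume $EX_1=0$, and put $a(x)=\sqrt{f(x)}$, $b(x)=\sqrt{f(x+h)}$ and $\rho=\rho(h)$. Then
$$h\rho=\int(x+h)\,b\,(a-\rho b)\,dx-\int x\,a\,(b-\rho a)\,dx.$$
Each integral is at most $\sigma\sqrt{1-\rho^2}$ in absolute value. Thus $h^2\rho^2\le4\sigma^2(1-\rho^2)$. ∎

We now prove Theorem 2. For $n\le12$, (7) gives $R_n/R_{n+1}\le2J$, which suffices.

Let $n\ge13$, and consider the probability measure
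$$\nu(dh)=\frac{h^2q_n(h)}{2R_n}\,dh.$$
By (11), $\rho>0$ almost everywhere with respect to $\nu$. Using (11), (12) and $1/R_n\le nI$,
$$\int\rho^{-n/4}d\nu\le\frac{(nI)^{3/2}}4\int h^2\Big(1+\frac{h^2}{4\sigma^2}\Big)^{-n/8}dh=\sqrt\pi\,(nJ)^{3/2}\frac{\Gamma(x)}{\Gamma(x+3/2)},$$
where $x=(n-12)/8$ and $\Gamma$ now denotes the gamma function. Its log-convexity gives $\Gamma(x+3/2)\ge x\sqrt{x+1/2}\,\Gamma(x)$. Hence
$$\int\rho^{-n/4}d\nu\le\frac{\sqrt\pi\,(8n)^{3/2}}{(n-12)\sqrt{n-8}}\,J^{3/2}\le(90J)^{3/2}.$$
For the last step, the fraction decreases in $n$ and is less than $841<90^{3/2}$ at $n=13$.

Finally, (10) and Jensen's inequality for the convex function $z\mapsto z^{-8/n}$ give
$$\frac{R_{n+1}}{R_n}\ge\int\rho^2d\nu\ge\Big(\int\rho^{-n/4}d\nu\Big)^{-8/n}\ge(90J)^{-12/n}.$$
This proves Theorem 2.

## VI. How far a single source can be marked up

We turn to Theorem 3. In an admissible allocation, the sources other than $i$ cost at least $v_{N-1}$ together, so $P_i\le v_N-v_{N-1}$. To attain this bound, charge $v_{N-1}/(N-1)=1/r_{N-1}$ for each of the others. By (1), every price is then at least $1/r_{N-1}$, so each proper bundle $\mathbf s$ costs at least $|\mathbf s|/r_{N-1}\ge v_{|\mathbf s|}$. This proves the first assertion.

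Theorem 2 and the inequality $1-e^{-z}\le z$ give
$$\kappa_N(F)\le\frac{12N}{N-1}\log(90J)\le24\log(90J)$$
whenever $J(F)\le J$. Together with $\kappa_N\le N$, this is the upper bound.

Gaussian noise has $J(F)=1$ and $\kappa_N=1$. For the lower bound we may therefore assume $\min\{N,\log J\}>36$. Put
$$\lambda=\tfrac14\min\{N,\log J\},\qquad p=\frac\lambda N\le\frac14,\qquad\tau^2=\frac{(1-p)^{N-1}}{16\pi^2N}.$$
Let $g(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and $g=0$ elsewhere. This density has Fisher information $\pi^2$. Define
$$f(x)=(1-p)\,g(x)+\frac p\tau\,g\Big(\frac{x-6}\tau\Big).$$
Call an observation *coarse* or *precise* according to whether it comes from the first or the second component.

The support of $f$ lies in $[-1,7]$, so $\sigma^2\le16$. The components have disjoint supports, so $I=\pi^2(1-p+p/\tau^2)$. Using $(1-p)^{-N}\le e^{4\lambda/3}$, $\lambda\le e^{2\lambda/3}$ and $\lambda>9$,
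$$J(F)\le16\pi^2(1+16\pi^2e^{2\lambda})\le e^{11+2\lambda}\le e^{4\lambda}\le J.$$

Let $b=R_{N-1}(g)$ and $D=(1-p)^{N-1}b$. By (7), $b\ge1/(\pi^2N)$, and hence $16\tau^2\le D\le b$.

To bound $R_N$ from above, use the following equivariant estimator. If the sample range exceeds $3$, subtract $6$ from the largest observation. Otherwise use the Pitman estimator for $g$, which lies within $1$ of the first observation. When both types occur, the error is at most $\tau$. When all observations are coarse, the mean square error is at most $b$. When all are precise, the error is at most $8$. Thus
$$R_N\le D+\tau^2+64p^N\le D\big(1+\tfrac1{16}+16\pi^2N3^{1-N}\big)\le2D.\tag{13}$$

Now consider the event that the first $N-1$ observations are coarse and the last is precise. It has probability $p(1-p)^{N-1}$. It belongs to $\mathcal G_N$, being the event that $X_N-X_i>3$ for all $i<N$. On this event,
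$$|t_N|=|X_N-E(X_N\mid\mathcal G_N)|\le2\tau\le\sqrt b/2.$$
Conditionally on the same event, $t_{N-1}$ is an equivariant estimator applied to a sample from $g$, so its second moment is at least $b$. By (4) and the triangle inequality,
$$R_{N-1}-R_N\ge p(1-p)^{N-1}b/4=pD/4.$$
Combining this with (13),
$$\kappa_N(F)\ge N\,\frac{pD/4}{2D+pD/4}\ge\frac\lambda9,$$
which completes the proof of Theorem 3.

## VII. Marginal value and Fisher information

We now prove Theorem 4. By (1), $v_{n+1}-v_n\ge1/r_n\to I$. Since $v_{n+1}-v_n=(R_n-R_{n+1})/(R_nR_{n+1})$, it remains to show that
$$\limsup_{n\to\infty}n^2(R_n-R_{n+1})\le1/I.\tag{14}$$

Let $U=t_n$, and let $U'$ be a conditionally independent copy of it given $\mathcal G_n$. Write $E_n$ for expectation given $\mathcal G_n$, so that $E_nU=0$ and $E_nU^2=V_n$. By Jensen's inequality, (11) and (12),
$$EV_n^3\le EU^6\le E(U-U')^6=\int h^6q_n(h)\,dh=O(n^{-3}).\tag{15}$$
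By (6), the variable $A_n=nIV_n$ satisfies
$$0\le E(A_n+A_n^{-1}-2)\le Ir_n-1\to0.$$
So $A_n\to1$ in probability, and (15) gives
$$n^2EV_n^2\to I^{-2}.\tag{16}$$

The $\sigma$-algebra $\mathcal G_{n+1}$ is generated by $\mathcal G_n$ and $X_{n+1}-U$. Given $\mathcal G_n$ and $U$, the latter variable has density $f(y+U)$. Hence (4) and Bayes' formula give
$$R_n-R_{n+1}=E\int\frac{\big(E_n[Uf(y+U)]\big)^2}{E_nf(y+U)}\,dy.\tag{17}$$

Let $\psi=\sqrt f$, which is locally absolutely continuous with $\|\psi'\|_2^2=I/4$. Put
$$c(y)=E_n\psi(y+U),\qquad Z_y=\psi(y+U)-c(y),\qquad e(y)=E_nZ_y^2.$$
The denominator in (17) is $c(y)^2+e(y)$, and
$$E_n[Uf(y+U)]=2c(y)E_n[UZ_y]+E_n[UZ_y^2].$$
For the first term, note that
$$2E_n[UZ_y]=E_n\big[(U-U')(\psi(y+U)-\psi(y+U'))\big].$$
Its $L^2(dy)$ norm is at most $\|\psi'\|_2E_n(U-U')^2=\sqrt I\,V_n$. For the second term, $(E_n[UZ_y^2])^2\le e(y)E_n[U^2Z_y^2]$. Setting $w=e/(c^2+e)\in[0,1]$, the triangle inequality yields
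$$\sqrt{R_n-R_{n+1}}\le\sqrt{I\,EV_n^2}+\sqrt{\eta_n},\qquad\eta_n=E\int w(y)\,U^2Z_y^2\,dy.\tag{18}$$

Now $Z_y$ is the average over $U'$ of $\psi(y+U)-\psi(y+U')$. Writing this difference as an integral of $\psi'$ and applying the Cauchy–Schwarz inequality,
$$\eta_n\le E\big[U^2(U-U')^2\Theta_n\big],\qquad\Theta_n=\sup_{|a|\le|U|+|U'|}\int w(y)\,\psi'(y+a)^2dy\le I/4.$$

We claim that $\Theta_n\to0$ in probability. Since $|\psi(x)-\psi(y)|^2\le I|x-y|/4$,
$$e(y)\le I\sqrt{V_n}/4,\qquad|c(y)-\psi(y+a)|^2\le I(|a|+\sqrt{V_n})/4.$$
For fixed $\epsilon>0$, it follows that $w\to0$ uniformly on $\{y:\psi(y+a)\ge\epsilon\}$ as $V_n$ and $a$ tend to zero. The remaining $y$ contribute at most $\int_{\{\psi<\epsilon\}}(\psi')^2$. This tends to zero with $\epsilon$, because $\psi'=0$ almost everywhere on $\{\psi=0\}$. As $V_n$, $U$ and $U'$ tend to zero in probability, the claim follows.

By (15), the variables $n^2U^2(U-U')^2$ are bounded in $L^{3/2}$ for large $n$. Hölder's inequality therefore gives $n^2\eta_n\to0$. Now (14) follows from (16) and (18). Since $v_N/N\to I$, we also obtain $\kappa_N(F)\to1$, and Theorem 4 is proved.

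## VIII. Discussion

Theorem 4 says that $r_n-r_{n+1}=o(1/n)$ for regular noise. A strictly decreasing sequence with a positive limit need not have this property, so Theorem 1, with its regularity conclusion, does not extend to infinite sequences. Theorem 4 also shows that the gap in the leave-one-out inequality,
$$v_N-\frac N{N-1}v_{N-1},$$
tends to zero, although both terms grow linearly. Asymptotic efficiency [6], [7] alone gives a gap of $o(N)$. This complements the $o(n)$ estimate of [1], where the number of sources is fixed and their sample sizes grow.

The closest earlier work is that of Kagan, Yu, Barron and Madiman [2], which contains (1) and its equality condition, and hence the necessity half of Theorem 1. Lemma 1 is an equality case of Kagan's superadditivity of Pitman variances under convolution [9]. The relevance of summands that can be recovered from their sum is noted in [2, Section 3]. We are not aware of an earlier converse to (1), or of an earlier bound like Theorem 2.

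Several ingredients of the proofs are borrowed. The lists in Lemma 3 adapt Cover's random binning [10], and the property that makes their posterior explicit is coarsening at random [11]. The resulting collapse of the risk resembles the all-or-nothing transitions of high-dimensional estimation [12]. Controlling distant parameter values through Hellinger affinities, as in (11), is a standard method [7]. Questions of attainability have been studied for entropy powers of subset sums by Madiman and Ghassemi [13], and for regression risk as a function of the dimension by Chen, Min, Belkin and Karbasi [14].

Two problems are left open here. One is to find the best constant multiplying $\log J$ in Theorem 3. The other is to decide whether $r_n/r_{n+1}\le J(F)^{C/n}$ for an absolute constant $C$. Theorem 2 gives this when $J(F)\ge2$, and a proof for $J(F)$ near one would yield a reverse inequality that is exact for Gaussian noise.
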